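# An elementary proof of the Alvarez–Bardi theorems on ergodic differential games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of three theorems of Alvarez and Bardi on deterministic zero-sum differential games with bounded continuous data, Lipschitz dynamics and compact control sets. The first says that a constant uniform limit of the finite horizon average values is the value of the long-time-average game. The other two assume periodic data: they characterize the existence of such a limit by the discounted values and by the cell problem, and deduce it from bounded-time controllability. All three follow from one telescoping estimate. An inf-convolution with a logarithmic kernel links this estimate to the cell problem, so that neither an evolution equation nor a comparison principle is needed.

## Introduction

Two players act on the system

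$$\dot y(t)=f(y(t),a(t),b(t)),\qquad y(0)=x\in\mathbb R^m, \tag{1}$$

whose solution is written $y_x$. The first player minimizes, and the second maximizes, the cost accumulated up to time $T$ or one of its long time averages:

$$I(T):=\int_0^T l(y_x(t),a(t),b(t))\,dt,\qquad J_\infty:=\liminf_{T\to\infty}\frac{I(T)}T,\qquad J^\infty:=\limsup_{T\to\infty}\frac{I(T)}T .$$

Following Alvarez and Bardi [2], the lower (or upper) game is called *ergodic* if the lower (or upper) value of $I(T)/T$ tends to a constant as $T\to\infty$, uniformly in $x$.

The central result of [2] has two parts. This constant is the value of the long-time-average game (Theorem 1.1). For periodic data, ergodicity can be read off the discounted game or a stationary Hamilton-Jacobi-Isaacs equation, the cell problem (Theorem 2.1). The main application is that, again for periodic data, bounded-time controllability implies ergodicity (Theorem 2.2). We prove these three theorems under their original assumptions and keep their numbers. We do not treat the stochastic extensions in Section 4 of [2].

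In [2] each theorem has its own tools. Theorem 1.1 adapts a construction of Fleming and McEneaney [7], to whom half of the proof is referred. Theorem 2.1 identifies the two values as viscosity solutions of an evolutive and a stationary Isaacs equation, and then invokes Theorem 4 of [1], a PDE result resting on the comparison principles for both. Later work such as [10] takes the same route. Theorem 2.2 needs, in addition, an optimality principle of Soravia and a subsequence argument. The Tauberian theorems of Ziliotto [14], in discrete time, and of Khlopin [11] also relate average and discounted values. They allow nonconstant limits, at the price of finer estimates, and do not address the cell problem.

Our proof quotes none of these results. We show that a bounded function satisfying a dynamic programming inequality over a single time step $h$ bounds the finite horizon, discounted and long-time-average values all at once (Lemma 1.1). We then use this in two ways.

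- With the function $0$ and a long step, it gives Theorem 1.1 and the passage from finite horizon to discounted values.
- With a regularized sub- or supersolution and a short step, it gives the passage from the cell problem to finite horizon values.

The discounted value is an approximate solution of the cell problem, which closes the circle. Theorem 2.2 then takes a few lines and comes with a rate.

Most ingredients have a history. Playing block by block is the idea of [7,2], and telescoping a potential is standard in repeated games, see, e.g., [9]. Formula (8) below is a continuous-time relative of the Collatz-Wielandt formula, see Section 3.3 of [8]. Lemmas 2.1 and 2.2 are the classical argument of Evans and Souganidis [6], included for completeness, and the use of the discounted value in the cell problem follows [13,3,1]. Quadratic inf-convolution and the related technique of proximal aiming are well known [12,4]. Our contributions are the reduction of all three theorems to one estimate, and Lemma 2.3, where a logarithmic kernel makes the regularization work on an unbounded time interval. A similar logarithm of a distance is used for ordinary differential equations by Crippa and De Lellis [5].

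Section 1 contains the estimate and Theorem 1.1. Section 2 deals with periodic data.

## 1 A telescoping estimate and the long-time-average game

Throughout, $A$ and $B$ are compact metric spaces. The maps $f:\mathbb R^m\times A\times B\to\mathbb R^m$ and $l:\mathbb R^m\times A\times B\to\mathbb R$ are continuous, $|f|,|l|\le M$, and $f$ is $L$-Lipschitz in the state variable. No periodicity is needed in this section.

Let $\mathcal A$ and $\mathcal B$ be the sets of measurable controls on $[0,\infty)$ with values in $A$ and $B$, identified when equal almost everywhere. The set $\Gamma$ of strategies of the first player consists of the nonanticipating maps $\alpha:\mathcal B\to\mathcal A$: if $b=b'$ on $[0,t]$, then $\alpha[b]=\alpha[b']$ on $[0,t]$. The set $\Delta$ for the second player is defined symmetrically. The lower and upper values of a payoff $P(x,a,b)$ are

$$\text{l-val}\,P:=\inf_{\alpha\in\Gamma}\sup_{b\in\mathcal B}P(x,\alpha[b],b),\qquad \text{u-val}\,P:=\sup_{\beta\in\Delta}\inf_{a\in\mathcal A}P(x,a,\beta[a]).$$

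They are monotone in $P$ and commute with the addition of constants. Hence changing a payoff by at most $\varepsilon$ changes its values by at most $\varepsilon$. For $T,\delta,h>0$ and a locally bounded function $\varphi$ we set

$$v(T,x):=\text{l-val}\,\frac{I(T)}T,\qquad w_\delta(x):=\text{l-val}\int_0^\infty e^{-\delta t}\,l(y_x(t),a(t),b(t))\,dt,$$

$$S_h\varphi(x):=\text{l-val}\,\{I(h)+\varphi(y_x(h))\}.$$

The *dual game* is obtained by exchanging the players and replacing $l$ with $-l$. Its lower values are the negatives of the upper values of the original game, with $J_\infty$ and $J^\infty$ interchanged. It therefore suffices to work with lower values.

**Lemma 1.1.** *Let $h>0$, $c\in\mathbb R$, let $\varphi:\mathbb R^m\to\mathbb R$ be bounded, and put $K:=\sup\varphi-\inf\varphi+(M+|c|)h$. If $S_h\varphi<\varphi+ch$ at every point, then for all $x,T,\delta$*

$$v(T,x)\le c+K/T,\qquad \delta w_\delta(x)\le c+K\delta,\qquad \text{l-val}\,J_\infty(x)\le c. \tag{2}$$

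*If $S_h\varphi>\varphi+ch$ at every point, then for all $x,T,\delta$*

$$v(T,x)\ge c-K/T,\qquad \delta w_\delta(x)\ge c-K\delta,\qquad \text{l-val}\,J_\infty(x)\ge c. \tag{3}$$

*Proof.* Fix $x$. Cut time into blocks $[nh,(n+1)h)$ and view $b\in\mathcal B$ as a sequence $b_0,b_1,\dots$ of controls on $[0,h)$. A strategy $\alpha\in\Gamma$ is then the same thing as a family of nonanticipating strategies $\alpha_\sigma$ on $[0,h)$, indexed by the finite sequences $\sigma=(b_0,\dots,b_{n-1})$, $n\ge0$: block $n$ of $\alpha[b]$ is $\alpha_\sigma[b_n]$. The state $z_n:=y_x(nh)$ is determined by $\sigma$ and by the $\alpha_{\sigma'}$ with $\sigma'$ shorter than $\sigma$. Moreover,

$$G_n:=I((n+1)h)-I(nh)+\varphi(z_{n+1})$$

is the payoff of $(\alpha_\sigma,b_n)$ in the game defining $S_h\varphi(z_n)$.

In the first case choose the $\alpha_\sigma$, by induction on the length of $\sigma$, so that $G_n<\varphi(z_n)+ch$ for every $b_n$. Sum over the complete blocks in $[0,t]$ and use $|l|\le M$ on the rest. For this $\alpha$ and every $b$ we get

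$$I(t)\le ct+K\qquad\forall t\ge0 .$$

In the second case, given any $\alpha$, choose $b_0,b_1,\dots$ in turn so that $G_n>\varphi(z_n)+ch$. The same sum gives $I(t)\ge ct-K$ for all $t\ge0$.

These bounds imply (2) and (3), because integration by parts gives

$$\delta\int_0^\infty e^{-\delta t}\,l\,dt=\delta^2\int_0^\infty e^{-\delta t}I(t)\,dt. \qquad\square$$

**Theorem 1.1.** *If the lower game is ergodic with limit $\lambda$, then $\text{l-val}\,J_\infty(x)=\lambda$ for all $x$. If the upper game is ergodic with limit $\Lambda$, then $\text{u-val}\,J^\infty(x)=\Lambda$ for all $x$.*

*Proof.* Since $S_T0=Tv(T,\cdot)$, Lemma 1.1 applies with $\varphi=0$, $h=T$, and any $c>\sup v(T,\cdot)$ or $c<\inf v(T,\cdot)$. Thus

$$\inf v(T,\cdot)\le\text{l-val}\,J_\infty(x)\le\sup v(T,\cdot)\qquad\forall T>0. \tag{4}$$

Let $T\to\infty$. The second statement is the first one for the dual game. □

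## 2 Ergodicity, discounting and the cell problem

In this section $f$ and $l$ are also $\mathbb Z^m$-periodic in the state variable. Then $l$ has a bounded nondecreasing modulus of continuity $\omega$ in this variable, uniform in the controls. The Hamiltonian

$$H(x,p):=\min_{b\in B}\max_{a\in A}\{-f(x,a,b)\cdot p-l(x,a,b)\}$$

therefore satisfies

$$|H(x,p)-H(z,p)|\le L|x-z|\,|p|+\omega(|x-z|). \tag{5}$$

The *cell problem* is

$$\lambda+H(x,D\chi)=0\quad\text{in }\mathbb R^m,\qquad \chi\ \ \mathbb Z^m\text{-periodic}. \tag{6}$$

A (viscosity) *supersolution* is a periodic lower semicontinuous $\chi:\mathbb R^m\to\mathbb R$ such that $\lambda+H(z,Dg(z))\ge0$ whenever $g\in C^1$ and $\chi-g$ has a local minimum at $z$. A *subsolution* is periodic and upper semicontinuous, and satisfies the opposite inequality at local maxima. Put

$$\lambda_1:=\sup\{\lambda\mid (6)\text{ has a subsolution}\},\qquad \lambda_2:=\inf\{\lambda\mid (6)\text{ has a supersolution}\}. \tag{7}$$

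**Theorem 2.1.** *For periodic data,*

$$\begin{aligned}\lambda_1&=\lim_{T\to\infty}\inf_x v(T,x)=\lim_{\delta\to0+}\inf_x\delta w_\delta(x),\\ \lambda_2&=\lim_{T\to\infty}\sup_x v(T,x)=\lim_{\delta\to0+}\sup_x\delta w_\delta(x).\end{aligned} \tag{8}$$

*Consequently the following are equivalent:*

(i) *the lower game is ergodic;*

(ii) *$\delta w_\delta$ converges uniformly to a constant as $\delta\to0+$;*

(iii) *$\lambda_1=\lambda_2$.*

*When they hold, the limits in* (i) *and* (ii) *both equal $\lambda_1=\lambda_2$. The same is true of the upper values, with $\max_a\min_b$ in place of $\min_b\max_a$ in $H$.*

We need three lemmas. The first computes the derivative of $S_h$ at $h=0$.

**Lemma 2.1.** *If $g\in C^1(\mathbb R^m)$, then*

$$S_hg(x)=g(x)-hH(x,Dg(x))+o(h)\quad\text{as }h\to0+.$$

*The remainder is uniform over all $x$ and all $g\in C^2$ with $Dg$ and $D^2g$ bounded by a given constant.*

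*Proof.* Let $q(a,b):=l(x,a,b)+Dg(x)\cdot f(x,a,b)$. By the chain rule and $|y_x(t)-x|\le Mt$, the quantity $I(h)+g(y_x(h))-g(x)$ differs from $\int_0^hq(a(t),b(t))\,dt$ by at most

$$h\Big(\omega(Mh)+LMh\,|Dg(x)|+M\max_{|y-x|\le Mh}|Dg(y)-Dg(x)|\Big).$$

It remains to see that the lower value of this integral is $h\max_b\min_aq=-hH(x,Dg(x))$. The second player obtains at least this amount with a constant control. Conversely, given $\varepsilon>0$, compactness provides $a_1,\dots,a_N\in A$ with $\min_iq(a_i,b)\le\min_aq(a,b)+\varepsilon$ for all $b\in B$. Answering $b(t)$ with the first $a_i$ that minimizes $q(a_i,b(t))$ is a strategy, and it concedes at most $\varepsilon h$ more. □

**Lemma 2.2.** *The function $w_\delta$ is continuous. It is a supersolution of* (6) *for $\lambda=\sup\delta w_\delta$, and a subsolution for $\lambda=\inf\delta w_\delta$.*

*Proof.* Periodicity is clear. Gronwall's inequality gives

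$$|w_\delta(x)-w_\delta(z)|\le\int_0^\infty e^{-\delta t}\omega(e^{Lt}|x-z|)\,dt,$$

so $w_\delta$ is continuous by dominated convergence. A strategy consists of a strategy on $[0,h)$ and, for each first block $b_0$, an arbitrary continuation in $\Gamma$. Optimizing each continuation separately, we find

$$w_\delta(x)=\text{l-val}\Big\{\int_0^he^{-\delta t}\,l\,dt+e^{-\delta h}w_\delta(y_x(h))\Big\}=S_hw_\delta(x)-h\delta w_\delta(x)+o(h).$$

Let $g\in C^1$ and let $w_\delta-g$ have a local minimum at $x$, which we may take to be $0$. Since $|y_x(h)-x|\le Mh$, we have $S_hg(x)\le S_hw_\delta(x)$ for small $h$. Lemma 2.1 then gives $\delta w_\delta(x)+H(x,Dg(x))\ge0$. At a local maximum both inequalities are reversed. □

The next lemma leads from the cell problem back to the hypothesis of Lemma 1.1. Its kernel is chosen to make the term $|x-z|\,|p|$ in (5) uniformly small.

**Lemma 2.3.** *If* (6) *has a supersolution and $c>\lambda$, then there are $h>0$ and a bounded $\varphi$ with $S_h\varphi<\varphi+ch$ everywhere. If* (6) *has a subsolution and $c<\lambda$, the same holds with $S_h\varphi>\varphi+ch$.*

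*Proof.* Choose $\eta,r>0$ with $2L\eta+\omega(r)<|c-\lambda|$. Let $\chi$ be a supersolution, and for $\rho>0$ put

$$\psi(\xi):=\eta\log(\rho+|\xi|^2),\qquad \varphi(x):=\min_{z\in\mathbb R^m}\{\chi(z)+\psi(x-z)\}.$$

The minimum is attained because $\chi$ is lower semicontinuous and bounded below, and $\psi$ tends to $+\infty$ at infinity. The function $\varphi$ is periodic and bounded below. As an infimum of continuous functions it is upper semicontinuous, hence bounded.

As $\rho$ decreases to $0$, $\varphi(x)$ decreases, and it tends to $-\infty$ because $\varphi(x)\le\chi(x)+\eta\log\rho$. So the open sets $\{\varphi<\min\chi+\eta\log r^2\}$ increase and cover the compact torus $\mathbb R^m/\mathbb Z^m$. Fix a $\rho$ for which this set is the whole torus.

Now take any $x$, a minimizer $z$ for $\varphi(x)$, and $p:=D\psi(x-z)$. The choice of $\rho$ gives $\psi(x-z)<\eta\log r^2$, so

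$$|x-z|<r,\qquad\text{while}\qquad |x-z|\,|p|=\frac{2\eta|x-z|^2}{\rho+|x-z|^2}\le2\eta .$$

Testing $\chi$ at $z$ with $-\psi(x-\cdot)$ gives $\lambda+H(z,p)\ge0$. Hence $-H(x,p)\le\lambda+2L\eta+\omega(r)$ by (5). The function $g:=\chi(z)+\psi(\cdot-z)$ satisfies $g\ge\varphi$, $g(x)=\varphi(x)$ and $Dg(x)=p$. By Lemma 2.1,

$$S_h\varphi(x)\le S_hg(x)\le\varphi(x)+h\big(\lambda+2L\eta+\omega(r)\big)+o(h).$$

The remainder is uniform in $x$, since $D\psi$ and $D^2\psi$ are bounded. Every sufficiently small $h$ therefore works.

For a subsolution take $\varphi(x):=\max_z\{\chi(z)-\psi(x-z)\}$. The choice of $\rho$ made above, applied to $-\chi$, gives $|x-z|<r$ at every maximizer. With $p:=-D\psi(x-z)$ we have $\lambda+H(z,p)\le0$, and $g:=\chi(z)-\psi(\cdot-z)$ touches $\varphi$ from below at $x$. Thus

$$S_h\varphi(x)\ge S_hg(x)\ge\varphi(x)+h\big(\lambda-2L\eta-\omega(r)\big)+o(h),$$

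again uniformly in $x$. □

*Proof of Theorem 2.1.* We have

$$\limsup_{T\to\infty}\,\sup_xv(T,x)\ \le\ \lambda_2\ \le\ \liminf_{\delta\to0+}\,\sup_x\delta w_\delta\ \le\ \limsup_{\delta\to0+}\,\sup_x\delta w_\delta\ \le\ \inf_{T>0}\,\sup_xv(T,x). \tag{9}$$

The first inequality is Lemma 2.3 followed by (2). The second is Lemma 2.2. The last is (2) with $\varphi=0$, $h=T$ and any $c>\sup_xv(T,x)$. The right end of (9) does not exceed the left end, so all five terms are equal.

The other halves of the same lemmas give

$$\liminf_{T\to\infty}\,\inf_xv(T,x)\ \ge\ \lambda_1\ \ge\ \limsup_{\delta\to0+}\,\inf_x\delta w_\delta\ \ge\ \liminf_{\delta\to0+}\,\inf_x\delta w_\delta\ \ge\ \sup_{T>0}\,\inf_xv(T,x), \tag{10}$$

and again all terms are equal. This proves (8). The equivalences follow, because a family of functions converges uniformly to a constant exactly when its infima and suprema tend to that constant.

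For the upper values apply this to the dual game. The substitution $(\lambda,\chi)\mapsto(-\lambda,-\chi)$ turns its cell problem into (6) with the $\max_a\min_b$ Hamiltonian, and exchanges sub- and supersolutions. □

**Remark 2.1.** The only sub- and supersolutions that the proof constructs are the continuous functions $w_\delta$. The theorem therefore also holds if (7) is restricted to bounded, or to continuous, functions.

**Remark 2.2.** The usual quadratic kernel would fail in Lemma 2.3. Take $m=1$, $f(x)=\sin2\pi x$ and $l=0$. The function equal to $0$ on $\mathbb Z$ and to $1$ elsewhere is a supersolution for $\lambda=0$. Near the origin its inf-convolution with $\xi^2/\varepsilon$ is $\varphi(x)=\min\{1,x^2/\varepsilon\}$. At $x=\sqrt\varepsilon/2$ we find $-H(x,\varphi'(x))=\varepsilon^{-1/2}\sin(\pi\sqrt\varepsilon)$, which tends to $\pi$ rather than to $0$ as $\varepsilon\to0$.

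We turn to the sufficient condition for ergodicity. System (1) is *bounded-time controllable by the first player*, in time $T_*$, if for all $x,\tilde x$ there is $\tilde\alpha\in\Gamma$ such that, for every $b\in\mathcal B$, the trajectory from $x$ driven by $(\tilde\alpha[b],b)$ meets $\tilde x+\mathbb Z^m$ during $[0,T_*]$. The definition for the second player is symmetric.

**Theorem 2.2.** *Assume that the data are periodic. If* (1) *is bounded-time controllable by the first player, in time $T_*$, then the lower game is ergodic, and its limit $\lambda$ satisfies*

$$|v(T,x)-\lambda|\le 2MT_*/T\qquad\forall T>0,\ x\in\mathbb R^m.$$

*If it is so controllable by the second player, the same holds for the upper game.*

*Proof.* Fix $x,\tilde x$ and the corresponding $\tilde\alpha$. Let $\tau=\tau(b)\le T_*$ be the first time at which the trajectory meets the closed set $\tilde x+\mathbb Z^m$. Given any $\alpha\in\Gamma$, play $\tilde\alpha[b](t)$ for $t<\tau$ and $\alpha[b(\tau+\cdot)](t-\tau)$ for $t\ge\tau$. This is nonanticipating, since for two controls that agree on $[0,t]$ the times $\tau$ either coincide or both exceed $t$.

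By periodicity, $I(\tau+T)-I(\tau)$ is the cost over $[0,T]$ of $\alpha$ against $b(\tau+\cdot)$, starting from $\tilde x$. It differs from $I(T)$ by at most $2M\tau$. Taking the supremum over $b$ and then the infimum over $\alpha$, we obtain

$$v(T,x)\le v(T,\tilde x)+2MT_*/T\qquad\forall x,\tilde x .$$

By (9) and (10), $\inf v(T,\cdot)\le\lambda_1$ and $\lambda_2\le\sup v(T,\cdot)$, while $\lambda_1\le\lambda_2$ by (8). So $\lambda_1$, $\lambda_2$ and all the values $v(T,x)$ lie in one interval of length $2MT_*/T$. Letting $T\to\infty$ gives $\lambda_1=\lambda_2$, and the estimate follows. For the second player use the dual game. □

**Corollary 2.1.** *Assume periodic data and Isaacs' condition, namely that $\min_b$ and $\max_a$ can be interchanged in $H$. Suppose that the lower or the upper game is ergodic, as happens when* (1) *is bounded-time controllable by either player. Then $\text{l-val}\,J_\infty$ and $\text{u-val}\,J^\infty$ are equal to the same constant.*

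*Proof.* The two games have the same cell problem. By Theorem 2.1 both are ergodic with the same limit, and Theorem 1.1 applies. □
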